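# Examples, Processors, and Time in Learning the Structure of Permutation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—Azhar and Reif showed that the orbits of a group $G\le S_n$ can be learned from $O(\log n)$ uniformly random elements, and they gave an $O(\log n)$ time CRCW PRAM algorithm for finding orbits. We determine how far this time can be reduced. Let $n$ be a power of two. With $m$ examples, where $20\log n\le m\le n$, and $P\ge nm$ processors with $O(\log P)$-bit words, the optimal time is
$$\Theta\left(1+\frac{\log\log_m n}{\log(2\log_n P)}\right).$$
With polynomially many processors, logarithmically many examples therefore give time $\Theta(\log\log n)$, and constant time requires $n^{\Omega(1)}$ examples. The lower bound is unconditional, allows error probability $1/3$, and holds already for deciding whether a semiregular two-group is transitive.

For $P\ge n^2m$, the same bound is optimal for membership, inclusion, and equality in semiregular groups. For an infinite set of other degrees, it is a lower bound for deciding primitivity. All these lower bounds come from one theorem: after a random renaming of the points, shallow circuits cannot distinguish two short tuples of even permutations whose Schreier graphs have large girth.

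## 1. INTRODUCTION

### 1.1. Motivation

Azhar and Reif [1] study algorithms that see a permutation group only through random examples of its elements. They prove that $O(\log n)$ examples determine the orbits (Corollary 4.2.1 of [1]). With polynomially many processors, they find orbits and smallest blocks in time $O(\log n)$ (Theorems 5.2.2 and 5.2.4), and they give $O(\log^3 n)$ time bounds for membership, inclusion, and equality in two-groups (Section 6). Their bounds for orbits and blocks come from connectivity algorithms for arbitrary graphs.

Random examples, however, do not produce arbitrary graphs. They connect each orbit by short paths, and the paths become shorter as more examples are drawn. A learner can thus spend examples to save time. We ask for the exact rate of this exchange.

There is reason to doubt that paths must be followed at all. A random element of $S_n$ has no fixed point with probability about $e^{-1}$. For the intransitive group $S_{n/2}\times S_{n/2}$, the probability is about $e^{-2}$. These groups can be told apart in constant time from a constant number of examples. A lower bound needs groups on which every shortcut of this kind fails.

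We know of no earlier lower bound on the parallel time needed to learn orbits from random examples. The closest work concerns other inputs. Liu, Tarjan, and Zhong [2] find the components of a graph of diameter $\Delta$ in time $O(\log\Delta)$ plus a doubly logarithmic term. Behnezhad et al. [3] give a conditional $\Omega(\log\Delta)$ bound for worst-case graphs. For paths of length $k$ in worst-case graphs, polynomial-size circuits are known to need depth

- $\Omega(\log\log k)$ when $k\le\log n$ (Beame, Impagliazzo, and Pitassi [4]);
- $\Omega(\log k)$ when $k\le\log\log n$ (Rossman [5]; see also [6]);
- $\Omega(\log k/\log\log k)$ in general (Chen, Oliveira, Servedio, and Tan [7]), by an argument that does not apply to products of permutations.

A recent paper [8] proves average-case hardness of products of permutations for constant depth. In all these problems the answer depends on one path. In ours it does not: random examples join each orbit along a great many paths, and the learner is promised that its input is uniform on a group.

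### 1.2. Learning in Parallel

Logarithms have base two unless another base is shown.

DEFINITION 1.2.1. MACHINE. *We use the priority CRCW PRAM with $P$ processors, $P^{O(1)}$ memory cells, and words of $O(\log P)$ bits. Each processor has a constant number of registers. In one step it may read a cell, draw a random word, apply an arbitrary function to its registers, and write a cell.*

Our constants may depend on the constants in this definition.

DEFINITION 1.2.2. LEARNING FROM $m$ EXAMPLES. *For each unknown group $G\le S_n$, the machine receives $m$ independent uniform elements of $G$, written as tables of images. For every admissible input, it must answer correctly with probability at least $2/3$ over the examples and its own coins.*

To *learn the orbits* is to label the points so that equal labels mean equal orbits. In the *membership* problem, the machine also receives $x\in S_n$ and decides whether $x\in G$. In *inclusion* and *equality*, there are two unknown groups. A group is *semiregular* if only its identity fixes a point.

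### 1.3. Overview of Results and Organization

Throughout, we write
$$\kappa=\log_m n,\qquad \tau(n,m,P)=1+\frac{\log\kappa}{\log(2\log_nP)}.$$
We prove the following for large $n$, where $2\le m\le n$ and $P\ge n$.

1. *Orbits.* If $n$ is a power of two, then learning the orbits and deciding transitivity take time $\Omega(\tau)$, even for semiregular two-groups (Theorem 5.2.1). If $m\ge20\log n$ and $P\ge nm$, then time $O(\tau)$ suffices for all groups (Theorem 6.2.1).
2. *Membership, Inclusion, Equality.* The same lower bound holds for these problems in semiregular two-groups (Theorem 5.2.1). If $m\ge20\log n$ and $P\ge n^2m$, then time $O(\tau)$ suffices for all semiregular groups (Theorem 6.3.1).
3. *Blocks.* If $n=p(p^2-1)/120$ for a prime $p\equiv1\pmod{120}$, then deciding whether a transitive group is primitive takes time $\Omega(\tau)$ (Theorem 5.3.1).

We do not prove a matching upper bound for blocks, or for membership in arbitrary two-groups.

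Section 2 collects preliminaries. Section 3 bounds the advantage of a shallow circuit in following a path. The bounds cited above do not cover the depth, length, and advantage that we need together, so we give a full proof. Section 4 contains the main step: any tuple of even permutations of large girth can be turned into any other by changes that a shallow circuit cannot detect. Section 5 constructs groups whose examples have large girth. Section 6 gives the matching algorithms.

## 2. GRAPHS AND CIRCUITS

### 2.1. Schreier Graphs

Permutations are composed from right to left.

DEFINITION 2.1.1. SCHREIER GRAPH. *Let $\mathbf g=(g_1,\dots,g_M)$ be a tuple in $S_n$. The graph $\Gamma(\mathbf g)$ has an edge of color $j$ from $a$ to $g_j(a)$, for every point $a$ and every $j$. Paths, distances, and cycles ignore directions. Loops and pairs of parallel edges count as cycles. The girth of $\mathbf g$ is the length of a shortest cycle.*

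Equivalently, the girth is the least length of a nonempty reduced word in $x_1^{\pm1},\dots,x_M^{\pm1}$ whose value at $\mathbf g$ fixes a point. There are at most $(2M+1)^\gamma$ words of length at most $\gamma$.

### 2.2. Circuits and Restrictions

Circuits have NOT gates and OR gates of unbounded fan-in. The *size* counts gates and inputs. The *depth* counts only OR gates.

LEMMA 2.2.1. (See [9].) *With its coins fixed, a machine running for $T\ge1$ steps is simulated by a circuit of depth $O(T)$ and size $TP^{O(1)}$.*

PROOF. A function of $O(\log P)$ bits has a disjunctive normal form of size $P^{O(1)}$. A read is an OR over all cells. A write is an OR over all processors, each term checking that no processor of higher priority writes to the same cell. ∎

An *$\eta$-restriction* leaves each variable free with probability $\eta$ and otherwise gives it a uniform value, independently for each variable. We use Håstad's switching lemma [10] in its decision tree form [11].

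LEMMA 2.2.2. *After an $\eta$-restriction, a disjunctive normal form of width at most $D$ requires decision tree depth $D$ or more with probability at most $(5\eta D)^D$.*

Let $\operatorname{Rel}(f)$ be the set of variables on which a Boolean function $f$ depends.

LEMMA 2.2.3. *For Boolean functions $f,f',h$:*

1. *$\operatorname{Rel}(f\vee h)\subseteq\operatorname{Rel}(f)\cup\operatorname{Rel}(h)$;*
2. *if $e\in\operatorname{Rel}(f\vee h)\setminus\operatorname{Rel}(f)$ and $f'\le f$, then $e\in\operatorname{Rel}(f'\vee h)$.*

PROOF. Part 1 is immediate. For Part 2, take inputs $z,z'$ that differ only at $e$, with $f\vee h$ equal to $0$ at $z$ and $1$ at $z'$. Then $f(z')=f(z)=0$, so $h(z')=1$. Hence $f'\vee h$ is also $0$ at $z$ and $1$ at $z'$. ∎

## 3. FOLLOWING A PATH IN SMALL DEPTH

### 3.1. The Path Function

Take disjoint layers $V_0,\dots,V_k$ of $N$ vertices each, and fix $v_0\in V_0$. An input $y$ has one bit for each possible edge between consecutive layers. An edge of $y$ is *solitary* if it shares no end with another edge of $y$ between the same two layers. We put $\operatorname{Path}(y)=1$ if $k$ solitary edges lead from $v_0$ to $V_k$, and $\operatorname{Path}(y)=0$ otherwise.

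In this section, $N$ exceeds an absolute constant, and $C\ge3$, $d\ge1$, and $k$ are integers with
$$(12C)^{3d}<k\le\sqrt{\log N}.\tag{1}$$
We set
$$s=8C,\quad I=9C,\quad R=\lfloor N^{1/8}\rfloor,\quad D=20Ckd,\quad J=4^D,\quad\eta=N^{-1/k}.$$
By (1), $12Cd\le k^{1/3}$. Hence $D$ and $kd$ are at most $2(\log N)^{2/3}$, and for large $N$,
$$R^I>N^C,\qquad kR\le N^{1/4},\qquad4J^2\le N^{1/8},\qquad5D\le\eta^{-1/(2d)}.\tag{2}$$

Let $\rho$ be the following random restriction. Keep each edge independently with probability $1/N$, set the others to $0$, and apply an $\eta$-restriction to the kept edges. A *live path* is a path of $k$ free edges from $V_0$ to $V_k$. A *run* of an edge set $W$ on a path is a maximal subpath all of whose edges lie in $W$.

The sparse layered graph, the counting of runs, and the idea of sampling the inputs of a gate are taken from Rossman's work [5,6].

LEMMA 3.1.1. *For a circuit of size at most $2N^C$ and depth at most $d$, with probability at least $1-N^{-8C}$ every gate has decision tree depth at most $D$ under $\rho$.*

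PROOF. Write the $\eta$-restriction as $d$ successive $\eta^{1/d}$-restrictions, and treat one level of the circuit with each. An OR of trees of depth at most $D$ is a disjunctive normal form of width at most $D$. By Lemma 2.2.2 and (2), each gate fails with probability at most $\eta^{D/(2d)}=N^{-10C}$. Sum over the gates. ∎

### 3.2. Many Runs Are Unlikely

The next proof is an encoding argument, in the style of Razborov's proof of the switching lemma [12].

LEMMA 3.2.1. *Fix functions $f_1,\dots,f_t$ of $y$, and let $W(\rho)=\bigcup_i\operatorname{Rel}(f_i|_\rho)$. The probability that $|W(\rho)|\le J$ and $W(\rho)$ has at least $s$ runs on some live path is at most $N^{-6C}$.*

PROOF. For each such $\rho$, choose such a path and $s-1$ of the gaps between its consecutive runs. Obtain $\rho'$ by setting the edges of these gaps to $0$. No $f_i|_\rho$ depends on these edges, so $W(\rho')=W(\rho)$.

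An edge is free with probability $\eta/N$, and is $0$ with probability at least $1-1/N$. The ratio is at most $1/N$. Thus, if $\lambda$ edges were changed, $\Pr[\rho]\le N^{-\lambda}\Pr[\rho']$.

The restriction $\rho$ is determined by $\rho'$ and the gaps. Both ends of a gap are ends of edges of $W(\rho')$, so there are at most $4J^2$ choices for them. The ends determine the length $\lambda'$ of the gap, and its interior has $N^{\lambda'-1}$ choices. Each gap therefore contributes a factor of at most $4J^2/N$. Summing over $\rho'$, the probability is at most
$$(4J^2/N)^{s-1}\le N^{-7(8C-1)/8}\le N^{-6C}.\qquad∎$$

### 3.3. The Effect of One Gate

Let $h_1,\dots,h_F$ be functions of the edges, with $F\le N^C$, and let $Q$ be a path of $k$ edges. For an ordering $\pi$ of the indices, let $f_t$ be the OR of the first $t$ functions, with $f_0=0$. Put
$$U(\pi,t)=\operatorname{Rel}(f_1)\cup\dots\cup\operatorname{Rel}(f_t).$$
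The *entry time* of an edge is the least $t$ for which it lies in $U(\pi,t)$. We call $\pi$ *scattered on $Q$* if some $U(\pi,t)$ has at least $s$ runs on $Q$.

LEMMA 3.3.1. *Let $\ell\ge1$ be an integer. Suppose that each $h_i$ depends on at most $\ell$ edges of $Q$, while $h_1\vee\dots\vee h_F$ depends on at least $3Is^2\ell$ edges of $Q$. Then at least a fraction $1/(I(kR)^s)$ of all orderings are scattered on $Q$.*

PROOF. By (2), the $I$ windows $[R^i,R^{i+1})$, $0\le i<I$, cover all positions. In every ordering, some window contains the entry times of at least $3s^2\ell$ edges of $Q$. Fix a window that has this property for at least $F!/I$ orderings, and put $t_0=R^i-1$.

Consider one such ordering $\pi$, and let $X$ be the set of edges of $Q$ that enter in the window. Starting with the pool $X$, do the following for $j=1,\dots,s$.

- Choose an edge $e_j$ in the pool with the earliest entry time $t_j$. Let $h^{(j)}$ be the function in position $t_j$. It depends on $e_j$, by Lemma 2.2.3.
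- Remove from the pool all edges on which $h^{(j)}$ depends. Also remove the $s\ell$ members of $X$ nearest to $e_j$ on each side along $Q$.

A step removes at most $3s\ell$ edges, so all $s$ steps can be made. We obtain $t_0<t_1<\dots<t_s$. The edge $e_j$ is irrelevant to $h^{(1)},\dots,h^{(j-1)}$, and at least $s\ell$ members of $X$ lie between any two chosen edges.

Let $Z$ be any $s$-element subset of $\{1,\dots,t_0+s\}$. Form $\pi'$ by moving $h^{(1)},\dots,h^{(s)}$, in this order, to the positions in $Z$. Keep all other functions in their relative order. Every prefix OR of $\pi'$ of length at most $t_0+s$ has the form
$$f_t\vee h^{(1)}\vee\dots\vee h^{(j)},\qquad t\le t_0,\quad 0\le j\le s,$$
where $f_t$ refers to $\pi$ and depends on no edge of $X$.

By Part 1 of Lemma 2.2.3, $e_j$ does not enter in $\pi'$ before the position of $h^{(j)}$. By Part 2, it enters exactly there, since every function preceding $h^{(j)}$ in $\pi'$ also precedes it in $\pi$. Part 1 also shows that $U(\pi',t_0+s)$ contains at most $s\ell$ members of $X$. These include $e_1,\dots,e_s$, so the set misses an edge between any two of them. Thus $\pi'$ is scattered on $Q$.

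It remains to count. Given $\pi'$, the set $Z$ consists of entry times of edges of $Q$, so it has at most $k^s$ possible values. The set $\{t_1,\dots,t_s\}$ has at most $\binom{R^{i+1}}s$ possible values. These two sets and $\pi'$ determine $\pi$. Since $\binom{t_0+s}s\ge R^{is}/s!$, the number of scattered orderings is at least
$$\frac{F!}{I}\cdot\frac{\binom{t_0+s}s}{k^s\binom{R^{i+1}}s}\ge\frac{F!}{I(kR)^s}.\qquad∎$$

LEMMA 3.3.2. *For a circuit of size at most $N^C$ and depth at most $d$, with probability at least $1-2IN^{-2C}$ the output under $\rho$ depends on fewer than $k$ edges of every live path.*

PROOF. Fix an OR gate and an ordering $\pi$ of its inputs, and add all the prefix ORs to the circuit. Suppose that the conclusion of Lemma 3.1.1 holds. The restricted prefix ORs form an increasing sequence of functions whose means are multiples of $2^{-D}$. So at most $2^D$ distinct nonzero functions occur, each with fewer than $2^D$ relevant variables. Hence $|U(\pi,t)|\le J$ for all $t$.

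Apply Lemma 3.2.1 for each $t$. The probability that $\pi$ is scattered on some live path is at most
$$N^{-8C}+N^C\cdot N^{-6C}\le2N^{-5C}.$$

Say that the gate *jumps* if its restricted inputs satisfy the hypothesis of Lemma 3.3.1 for some live path and some $\ell$. In that case, at least a fraction $N^{-2C}/I$ of the orderings are scattered, by (2). By Markov's inequality, the gate jumps with probability at most $2IN^{-3C}$.

With probability at least $1-2IN^{-2C}$, no gate jumps. Since $3Is^2=(12C)^3$, induction then shows that a gate of depth $i$ depends on at most $(12C)^{3i}$ edges of any live path. Now use (1). ∎

### 3.4. The Advantage of a Circuit

THEOREM 3.4.1. *Assume (1). Let $\mathcal C$ be a random circuit of size at most $N^C$ and depth at most $d$. Suppose that it accepts every $y$ with probability $\alpha_{\operatorname{Path}(y)}$. Then $|\alpha_1-\alpha_0|\le N^{-C}$.*

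PROOF. Choose $\rho$ independently of $\mathcal C$. Let $\mathcal E$ be the event that there is a live path from $v_0$ such that every other edge touching it is set to $0$. There is at most one such path, so
$$\Pr[\mathcal E]\ge N^k(\eta/N)^k(1-1/N)^{2N(k+1)}\ge N^{-1}16^{-k-1}\ge N^{-2}.$$

Fix $\rho\in\mathcal E$. For $z\in\{0,1\}^k$, let $y(z)$ extend $\rho$ by $z$ on this path and by $0$ on the other free edges. Then $\operatorname{Path}(y(z))=z_1\wedge\dots\wedge z_k$, and therefore
$$\alpha_1-\alpha_0=\mathbb E_{\mathcal C}\sum_z(-1)^{k-|z|}\,\mathcal C(y(z)).$$
The sum vanishes unless the restricted circuit depends on all $k$ edges of the path. Its absolute value never exceeds $2^k$. Averaging over $\rho\in\mathcal E$ and using Lemma 3.3.2, we get
$$|\alpha_1-\alpha_0|\le2^kN^2\cdot2IN^{-2C}\le N^{3-2C}\le N^{-C}.\qquad∎$$

## 4. TUPLES OF LARGE GIRTH LOOK ALIKE

### 4.1. Encoding the Path Function

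Fix a circuit $\mathcal A$ that reads an $M$-tuple in $S_n$. Let its size be at most $n^A$ and its depth at most $d$, where $A,d\ge1$. Define
$$\operatorname{acc}(\mathbf g)=\Pr_{r\in S_n}\big[\mathcal A(rg_1r^{-1},\dots,rg_Mr^{-1})=1\big].$$
Conjugate tuples have the same value. We put
$$L=4k+4,\qquad\gamma=2L+2,\qquad N=\lceil n^{1/4}\rceil,\qquad w=\lceil n^{1/2}\rceil.$$
In this section, $n$ exceeds an absolute constant, and
$$(c_0A)^{c_0d}<k\le(\log n)^{1/4},\qquad(5M)^{8\gamma}\le n.\tag{3}$$
The absolute constant $c_0$ is fixed in the proof of Lemma 4.2.2. All graphs on the $n$ points in this section have degree at most $4M$. By (3), their balls of radius $2\gamma$ contain at most $n^{1/4}$ points.

We first express the path function by a commutator, as in Barrington's theorem [13].

LEMMA 4.1.1. *Let $\beta$ be a 3-cycle on a set $S$ of $w$ points. There are permutations $\sigma_1,\dots,\sigma_L$ of $S$, depending on $y$, such that*
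$$\sigma_L\cdots\sigma_1=\beta^{\operatorname{Path}(y)}.$$
*Each predicate $\sigma_i(a)=b$ is computed from $y$ in constant depth and size $n^{O(1)}$.*

PROOF. Let $V=V_0\cup\dots\cup V_k$. Identify $(V\times\{0,1\})\cup\{\infty\}$ with a subset of $S$, in such a way that $\beta$ cycles $(v_0,0),(v_0,1),\infty$.

Let $\mu_i$ exchange the ends of every solitary edge between $V_{i-1}$ and $V_i$, in both copies of $V$. Put $\mu=\mu_k\cdots\mu_1$. Then $\mu$ takes $v_0$ into $V_k$ exactly when $\operatorname{Path}(y)=1$. Let $\zeta$ exchange $(v,0)$ and $(v,1)$ for all $v\in V_k$, and put $\theta=\mu^{-1}\zeta\mu$.

If $\operatorname{Path}(y)=0$, the involution $\theta$ fixes the three points of $\beta$. Otherwise it exchanges the first two and fixes $\infty$. So $\theta\beta\theta\beta^{-1}$ equals $1$ in the first case and $\beta^{-2}=\beta$ in the second. This product has $4k+4$ factors, each of the required kind. ∎

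### 4.2. Switching Three Edges

DEFINITION 4.2.1. FREE SET. *Let $\mathcal T_j$ consist of the empty word and all reduced words of length at most $L$ whose rightmost letter is not $x_j$. A set $S$ is $j$-free for $\mathbf g$ if the points $u(\mathbf g)(a)$, for $u\in\mathcal T_j$ and $a\in S$, are all distinct.*

LEMMA 4.2.1. *Let $\mathbf g$ have girth greater than $2L$. Any set of at most three points at pairwise distance greater than $2L$ lies in a $j$-free set of size $w$.*

PROOF. Extend the set greedily to $w$ points at pairwise distance greater than $2L$. This is possible because $wn^{1/4}<n$. If $u(\mathbf g)(a)=u'(\mathbf g)(a')$, then $a=a'$ by the distance condition, and $u=u'$ by the girth condition. ∎

The next lemma hides a computation between consecutive spheres around $S$. Anderson, van Melkebeek, Schweikardt, and Segoufin [14] used this device with two neighborhoods and the parity function. We use $w$ neighborhoods and a product of permutations. Random renaming plays the role of Kilian's randomization [15].

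LEMMA 4.2.2. *Let $S$ be a $j$-free set of size $w$ for $\mathbf g$, and let $\beta$ be a 3-cycle on $S$. Obtain $\mathbf g^*$ by replacing $g_j$ with $g_j\beta$. Then $S$ is $j$-free for $\mathbf g^*$, and*
$$|\operatorname{acc}(\mathbf g)-\operatorname{acc}(\mathbf g^*)|\le n^{-4}.$$

PROOF. Write $(u,a)$ for the point $u(\mathbf g)(a)$, where $u\in\mathcal T_j$ and $a\in S$. The *parent* $u'$ of a nonempty word $u$ is obtained by deleting its leftmost letter. That letter gives an edge of $\Gamma(\mathbf g)$ between $(u',a)$ and $(u,a)$, which we call a *tree edge*. The edges of color $j$ directed out of $S$ are called *exit edges*. They are not tree edges, since $x_j\notin\mathcal T_j$.

At a point $(u,a)$ with $|u|<L$, every incoming edge is a tree edge, and so is every outgoing edge other than an exit edge. In particular, no exit edge leads to such a point. Only exit edges change in passing to $\mathbf g^*$, so $S$ remains $j$-free.

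Take $\sigma_1,\dots,\sigma_L$ from Lemma 4.1.1, applied to $\beta^{-1}$, and let $\Pi=\sigma_L\cdots\sigma_1$. For each nonempty $u\in\mathcal T_j$ and each $a\in S$, replace the tree edge between $(u',a)$ and $(u,a)$ by an edge between
$$(u',a)\quad\text{and}\quad(u,\sigma_{|u|}(a)),$$
with the same color and direction. This replaces perfect matchings by perfect matchings, so it defines a tuple of permutations $\mathbf g^y$.

Now define a permutation $\phi$ by
$$\phi(u,a)=\big(u,\ \sigma_L\cdots\sigma_{|u|+1}(a)\big).$$
It is the identity when $|u|=L$, and we let it fix all remaining points. It carries the new tree edges onto the old ones. It fixes both ends of every other edge, except that it permutes the tails of the exit edges by $\Pi$. Hence $\phi\mathbf g^y\phi^{-1}$ is $\mathbf g$ with $g_j$ replaced by $g_j\Pi^{-1}$. This is $\mathbf g$ when $\operatorname{Path}(y)=0$, and $\mathbf g^*$ when $\operatorname{Path}(y)=1$.

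For fixed $r$, the tuple $r\mathbf g^yr^{-1}$ is computed from $y$ in depth $c_1$ and size $n^{c_1}$, for an absolute integer constant $c_1\ge3$. Choose $r$ uniformly and feed this tuple to $\mathcal A$. We obtain a random circuit that accepts $y$ with probability $\operatorname{acc}(\mathbf g)$ or $\operatorname{acc}(\mathbf g^*)$, according to $\operatorname{Path}(y)$.

This circuit has depth at most $d+c_1$ and size at most $N^C$, where $C=\lceil4(A+c_1)\rceil\ge16$. With $c_0=108c_1$, condition (3) implies (1) for these parameters. Theorem 3.4.1 bounds the difference by $N^{-C}\le n^{-4}$. ∎

### 4.3. Moving Between Two Tuples

We now join two tuples by a sequence of such switches. The difficulty is to keep the girth large on the way, so that each switch is permitted. The first step is a swapping argument of the kind used by Sauer and Spencer [16].

LEMMA 4.3.1. *If $\mathbf g$ and $\mathbf h$ have girth greater than $\gamma$, then for some conjugate $\mathbf h'$ of $\mathbf h$, the $2M$-tuple $(\mathbf g,\mathbf h')$ has girth greater than $\gamma$.*

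PROOF. Choose $\mathbf h'$ to maximize the joint girth $\lambda$ and, subject to this, to minimize the number of cycles of length $\lambda$. Suppose that $\lambda\le\gamma$. A shortest cycle then has a vertex $v$ at which a $\mathbf g$-edge meets an $\mathbf h'$-edge. Choose $v'$ at distance greater than $\gamma$ from $v$, and conjugate $\mathbf h'$ by $(v\ v')$. We regard the edges as the same objects, with some of their ends moved. The chosen cycle is destroyed.

Consider a cycle of length at most $\lambda$ in the new graph. Call $v$ or $v'$ a *break* if the cycle passes there from one kind of edge to the other.

- With no break, its edges form a closed trail in the old graph. They therefore form an old cycle of length $\lambda$.
- With one break, they form an old trail from $v$ to $v'$. This contradicts the choice of $v'$.
- With two breaks, they form two nonempty old trails with ends in $\{v,v'\}$. Both must be closed, so their total length is at least $2\lambda$. This is also impossible.

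Thus the girth has increased or the number of shortest cycles has decreased, contrary to the choice of $\mathbf h'$. ∎

LEMMA 4.3.2. *Let $\mathbf g$ and $\mathbf h$ differ only in coordinate $j$, with $g_j$ and $h_j$ even. Let $\Gamma$ be the union of their Schreier graphs, in which an edge common to both is counted once. If $\Gamma$ has girth greater than $\gamma$, then $|\operatorname{acc}(\mathbf g)-\operatorname{acc}(\mathbf h)|\le n^{-3}$.*

PROOF. By Lemma 4.2.1, there is a $j$-free set $S$ of size $w$ for $\mathbf h$. We first make $g_j$ agree with $h_j$ outside $S$, one point at a time, keeping the girth of the union greater than $\gamma$.

Suppose that $a\notin S$ and $g_j(a)\ne h_j(a)$. Put
$$b=g_j(a),\qquad b'=h_j(a),\qquad a'=g_j^{-1}(b').$$
Since $w>n^{1/4}$, some $a''\in S$ has distance greater than $2\gamma$ from $a$ in $\Gamma$. Put $b''=g_j(a'')$. Both $a''$ and $b''$ have distance greater than $\gamma$ from each of $a,b,a',b'$. Replace $g_j$ by $g_j\,(a\ a'\ a'')$, which maps
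$$a\mapsto b',\qquad a'\mapsto b'',\qquad a''\mapsto b.$$
This creates an agreement at $a$. It destroys none outside $S$, since $g_j$ and $h_j$ disagreed at $a'$.

*The switch is permitted.* The $\mathbf h$-edge $ab'$ is not in $\Gamma(\mathbf g)$. A path of length at most $2L$ from $a$ to $a'$ in $\Gamma(\mathbf g)$, together with $a'b'$ and $ab'$, would therefore give a cycle of length at most $2L+2=\gamma$ in $\Gamma$. So $a,a',a''$ have pairwise distance greater than $2L$ in $\Gamma(\mathbf g)$. By Lemmas 4.2.1 and 4.2.2, the switch changes $\operatorname{acc}$ by at most $n^{-4}$.

*The girth is preserved.* The new union is contained in $\Gamma$ with the edge $ab$ deleted and the edges $a'b''$ and $a''b$ added. Consider a cycle of length at most $\gamma$ in it. The cycle uses an added edge. It cannot use just one, because the ends of each added edge are far apart in $\Gamma$.

So the cycle consists of both added edges and two paths in $\Gamma-ab$. By the same distance condition, one path joins $a''$ to $b''$, and the other joins $b$ to $a'$. The first is nonempty, so the second has length at most $\gamma-3$. Adding $a'b'$ and $b'a$ to it gives a walk from $b$ to $a$ that avoids $ab$ and has length at most $\gamma-1$. This contradicts the girth of $\Gamma$.

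After at most $n-w$ switches, we have $g_j=h_j\delta$, where $\delta$ is an even permutation of $S$. Write $\delta$ as a product of at most $w$ 3-cycles on $S$. Starting from $\mathbf h$, apply Lemma 4.2.2 to them in turn; the set $S$ stays $j$-free throughout. In all, at most $n$ switches have been used. ∎

THEOREM 4.3.1. *Assume (3). If $\mathbf g$ and $\mathbf h$ are $M$-tuples of even permutations of $n$ points, each of girth greater than $\gamma=8k+10$, then*
$$|\operatorname{acc}(\mathbf g)-\operatorname{acc}(\mathbf h)|\le n^{-2}.$$

PROOF. By Lemma 4.3.1, we may assume that $(\mathbf g,\mathbf h)$ has girth greater than $\gamma$. Replace $g_1,\dots,g_M$ by $h_1,\dots,h_M$, one coordinate at a time. Lemma 4.3.2 applies to each replacement, and $M\le n$. ∎

## 5. LOWER BOUNDS FOR PERMUTATION GROUPS

### 5.1. From Tuples to Examples

Let $2\le m\le n$ and $P\ge n$. If $\kappa$ is bounded, then $\tau=O(1)$ and our lower bounds are trivial. We therefore assume that $\kappa$ exceeds a sufficiently large constant, and we take
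$$k=\lfloor\kappa^{1/4}\rfloor,\qquad\gamma=8k+10.$$

DEFINITION 5.1.1. OPAQUE SOURCE. *A source is a list of $M\le2m$ subgroups of $S_n$. To draw from it, take an independent uniform element of each subgroup, and conjugate all of them by one uniform permutation. The source is opaque if its groups consist of even permutations and a draw has girth greater than $\gamma$ with probability at least $0.99$.*

LEMMA 5.1.1. *There is a constant $c>0$ with the following property. If a machine runs for*
$$T\le\frac{c\log\kappa}{\log(2\log_nP)}$$
*steps, then its acceptance probabilities on two opaque sources of the same length differ by at most $0.03$.*

PROOF. Fix the coins. Lemma 2.2.1 gives a circuit with $d=O(T)$ and $A=O(\log_nP)$. For small enough $c$,
$$(c_0A)^{c_0d}=2^{O(T\log(2\log_nP))}<k.$$
Moreover, $k\le(\log n)^{1/4}$ and $(5M)^{8\gamma}\le m^{40\gamma}\le n$. So (3) holds. Apply Theorem 4.3.1 whenever both draws have girth greater than $\gamma$, and average. The difference is at most $0.02+n^{-2}$. ∎

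### 5.2. Two-Groups

Let $q$ be the least power of two that is at least $100\gamma(5m)^\gamma$. Let $B$ be the group of upper unitriangular matrices of dimension $\gamma+1$ over $GF(q)$. It is a two-group, and
$$\log|B|=\binom{\gamma+1}2\log q=O(k^3\log m).$$
Since $\log n=\kappa\log m$ and $\kappa$ is large, $|B|\le\sqrt n$.

The next proof combines the Magnus embedding [17] with the method used in [18] for the girth of random Cayley graphs. We use the fact that a nonzero polynomial of degree $\delta$ over $GF(q)$ vanishes at a uniform point with probability at most $\delta/q$ [19].

LEMMA 5.2.1. *With probability at least $0.99$, no nonempty reduced word of length at most $\gamma$ is trivial on $M\le2m$ independent uniform elements of $B$.*

PROOF. Write the word as $u=x_{i_1}^{e_1}\cdots x_{i_t}^{e_t}$, with nonzero exponents and with adjacent indices distinct. Substitute $x_i=1+X_i$ in noncommuting power series over $GF(2)$. If $\delta_j$ is the largest power of two dividing $e_j$, then
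$$(1+X)^{e_j}=1+X^{\delta_j}+\text{higher terms}.$$
So the monomial $X_{i_1}^{\delta_1}\cdots X_{i_t}^{\delta_t}$ has coefficient $1$ in $u$. Its degree $\delta$ is at most $\gamma$.

Replace $X_i$ by the matrix that has a $1$ in position $(a,a+1)$ exactly when the $a$th letter of this monomial is $X_i$, and zeros elsewhere. The $(1,\delta+1)$ entry of $u$ is then $1$.

As a function of the entries of its unitriangular arguments, this entry of $u$ is therefore a nonzero polynomial. Its degree is at most $\delta$, because products and inverses preserve the property that the $(a,b)$ entry has degree at most $b-a$. So $u$ is trivial with probability at most $\gamma/q$. There are at most $(5m)^\gamma$ words. ∎

Now let $n$ be a power of two, and put $n'=n/|B|$. For any $K\le S_{n'}$, let $B\times K$ act on $B\times\{1,\dots,n'\}$, with $B$ acting by left multiplication.

LEMMA 5.2.2. *Every source whose groups have the form $B\times K$ is opaque. The group $K$ may vary from one entry of the list to another.*

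PROOF. The permutations are even because $|B|$ and $n'$ are both even. A word that fixes a point is trivial on the $B$-components. Apply Lemma 5.2.1. ∎

Thus a machine within the time bound of Lemma 5.1.1 learns almost nothing about the factor $K$, whatever that factor is.

THEOREM 5.2.1. *Let $n$ be a power of two, $2\le m\le n$, and $P\ge n$. With $m$ examples and $P$ processors, each of the following problems takes time $\Omega(\tau(n,m,P))$, even for semiregular two-groups: transitivity, learning the orbits, membership, inclusion, and equality.*

PROOF. Let $G_0=B\times1$. Let $G_1=B\times K$, where $K$ is a regular elementary abelian group of order $n'$. Both are semiregular two-groups. The group $G_1$ is transitive, while $G_0$ has $n'\ge\sqrt n$ orbits. We compare the following sources.

- *Transitivity:* $m$ examples of $G_1$, against $m$ examples of $G_0$.
- *Membership:* $m$ examples of $G_0$ and a query drawn from $G_0$, against $m$ examples of $G_0$ and a query drawn from $G_1$. The latter query lies outside $G_0$ with probability $1-1/n'$.
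- *Inclusion and equality:* examples of the pair $(G_0,G_0)$, against examples of the pair $(G_1,G_0)$.

For each value of the conjugating permutation, the input is a legitimate instance for the conjugated groups. The acceptance probabilities of a correct machine therefore differ by at least $1/3-1/n'$. All these sources are opaque, so the machine exceeds the time bound of Lemma 5.1.1. It also takes at least one step, and hence takes $\Omega(\tau)$ steps.

Finally, orbit labels decide transitivity in $O(1)$ further steps. ∎

COROLLARY 5.2.1. *For the same $n$, $m$, and $P$, deciding whether an arbitrary $G\le S_n$ is a two-group takes time $\Omega(\tau)$. So does deciding whether it is solvable.*

PROOF. Compare $B\times1$ with $B\times S_{n'}$. ∎

REMARK 5.2.1. The bounds also hold for expected time. Stopping a machine after twenty times its expected running time adds at most $1/20$ to its error, and the gap remains larger than $0.03$.

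### 5.3. Primitive Groups

We use two classical facts. For a prime $p\equiv\pm1\pmod{10}$, the simple group $PSL_2(p)$ has a maximal subgroup isomorphic to $A_5$ (Dickson; see [20]). Also, $PGL_2(GF(p)(t))$ contains free groups of every finite rank (see [21]).

THEOREM 5.3.1. *Let $n=p(p^2-1)/120$, where $p\equiv1\pmod{120}$ is prime. Let $2\le m\le n$ and $P\ge n$. Deciding whether a transitive group $G\le S_n$ is primitive takes time $\Omega(\tau(n,m,P))$. So does finding the smallest block containing each pair of points.*

PROOF. Let $PSL_2(p)$ act on the cosets of a maximal subgroup $A_5$. Let it also act on the cosets of a cyclic subgroup of order $60$ in the diagonal subgroup, which has order $(p-1)/2$. Both actions have degree $n$. The first is primitive. The second is not, since the upper triangular subgroup lies strictly between the stabilizer and the whole group. Both actions are by even permutations, because the group is nonabelian and simple.

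We show that $m$ examples of either action form an opaque source. Let $u$ be a nonempty reduced word of length at most $\gamma$. If its value fixes a point, then $u^{60}$ is trivial on the examples.

For each of the at most $\gamma$ variables in $u$, choose a uniform $2\times2$ matrix over $GF(p)$. Evaluate $u^{60}$ with adjugates in place of inverses. The entries of the result are polynomials of degree at most $60\gamma$. By the fact about free groups, the result is not identically a scalar matrix. So it is scalar with probability at most $60\gamma/p$.

Each chosen matrix has a nonzero square determinant with probability at least $1/3$. Conditioned on this, it represents a uniform element of $PSL_2(p)$. Hence the value of $u$ fixes a point with probability at most $3^\gamma\cdot60\gamma/p$. Summing over the words and using $p\ge n^{1/3}$, the girth is at most $\gamma$ with probability at most
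$$(15m)^\gamma\cdot60\gamma/p\le m^{6\gamma}n^{-1/3}\le n^{-1/6}<0.01.$$

Lemma 5.1.1 now gives the bound for primitivity. The smallest blocks decide primitivity in $O(1)$ further steps with $n^3$ processors, and adding these processors changes $\tau$ by at most a constant factor. ∎

## 6. MATCHING ALGORITHMS

### 6.1. Short Products of Examples

In this section, $n$ is large and $20\log n\le m\le n$. The following is a second moment argument in the manner of Erdős and Rényi [22].

LEMMA 6.1.1. *Let $G$ act on at most $n^2$ points. With probability at least $1-1/n$, every point is carried to every point of its orbit by a product of at most $15\kappa^2$ of the $m$ examples.*

PROOF. If $m\le\log^4n$, put $u=2$ and $t=\lceil7\log n\rceil$. Otherwise, put $u=\lceil\sqrt m\rceil$ and $t=\lceil14\kappa\rceil$. For large $n$, both choices satisfy
$$ut\le m,\qquad u^t\ge n^7,\qquad t\le15\kappa^2.$$

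Form $t$ disjoint batches of $u$ examples, and consider the $u^t$ products that take their $i$th factor from the $i$th batch. Each is uniform in $G$. They are pairwise independent, since one product of any pair contains an example that does not occur in the other.

By Chebyshev's inequality, the probability that none of them takes a given point to a given point of its orbit is at most $n^2/u^t\le n^{-5}$. There are at most $n^4$ pairs of points. ∎

### 6.2. Computation of Orbits

For few processors, we use Theorem 3 of [2]. Consider a graph with $\nu$ vertices and $E\ge2\nu$ edges, whose components have diameter at most $\Delta$. Its components can be found with $O(E)$ processors in time $O(1+\log\Delta+\log\log_{E/\nu}\nu)$, with failure probability $1/\mathrm{poly}((E\log\nu)/\nu)$.

ALGORITHM 6.2.1. ORBITS FROM EXAMPLES.

INPUT: $m$ examples of $G$ acting on $\nu$ points, where $\nu\in\{n,n^2\}$; a number of processors $P\ge\nu m$.

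OUTPUT: a labeling of the points by orbits.

BEGIN

1. If $P<n^7$, return the components of the Schreier graph, computed by the algorithm of [2].
2. Set $r=\min\{n,\lfloor(\log_nP-3)/2\rfloor\}$.
3. Let $Y$ be the Boolean adjacency matrix of the Schreier graph, with ones on the diagonal.
4. Repeat $\lceil\log(15\kappa^2)/\log r\rceil$ times: replace $Y$ by its $r$th Boolean power.
5. Label each point $a$ by the least $b$ with $Y_{ab}=1$.

END

THEOREM 6.2.1. *If $20\log n\le m\le n$ and $P\ge nm$, then the orbits of any $G\le S_n$ can be learned, and transitivity decided, in time $O(\tau(n,m,P))$ with error probability $o(1)$. If $P\ge n^2m$, the same holds for the orbits on ordered pairs.*

PROOF. By Lemma 6.1.1, with probability at least $1-1/n$ the components of the Schreier graph are the orbits and have diameter at most $15\kappa^2$. If $P<n^7$, then Step 1 takes time $O(1+\log\kappa)=O(\tau)$.

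Otherwise $r\ge2$. An $r$th Boolean power takes constant time with $r\nu^{r+1}\le n^{2r+3}\le P$ processors, one for each position in each possible walk of length $r$. If $r=n$, one repetition suffices. If $r<n$, then $r\ge\frac15\log_nP$, so $\log r=\Omega(\log(2\log_nP))$. In both cases, Step 4 takes time $O(\tau)$. Step 5 is a single priority write. ∎

### 6.3. Membership, Inclusion, Equality

THEOREM 6.3.1. *If $20\log n\le m\le n$ and $P\ge n^2m$, then membership, inclusion, and equality for semiregular subgroups of $S_n$ can be decided in time $O(\tau(n,m,P))$ with error probability $o(1)$.*

PROOF. Learn the orbits of $G$ on ordered pairs. We claim that $x\in G$ exactly when $(1,a)$ and $(x(1),x(a))$ lie in the same orbit for every point $a$. The condition is clearly necessary. If it holds, then for each $a$ some element of $G$ agrees with $x$ at $1$ and at $a$. By semiregularity these elements coincide, and so they equal $x$. The condition is checked in constant time with $n$ processors.

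To decide whether $G'\le G$, test all $m$ examples of $G'$ in parallel. If $G'\not\le G$, then $G'\cap G$ is a proper subgroup of $G'$, and all the examples pass with probability at most $2^{-m}$. Equality is two inclusions. ∎

REMARK 6.3.1. Some restriction on the group is necessary here. Membership in the even subgroup of $\langle(1\,2),(3\,4),\dots\rangle$ contains the parity problem. With polynomially many processors, it takes time $\Omega(\log n/\log\log n)$ however many examples are supplied [10].

COROLLARY 6.3.1. *Let $n$ be a power of two and $20\log n\le m\le n$. The optimal time is $\Theta(\tau(n,m,P))$ for orbits and transitivity when $P\ge nm$, and for membership, inclusion, and equality in semiregular groups when $P\ge n^2m$. If also $P=n^{O(1)}$, this time is $\Theta(\log\log n)$ for polylogarithmic $m$, and it is constant if and only if $m=n^{\Omega(1)}$.*

PROOF. Combine Theorems 5.2.1, 6.2.1, and 6.3.1. ∎
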